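# Sharp Bounds on the Discrete ODE–SDE Gap for Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned log-density defines two Euler samplers, one for the reverse SDE and one for the probability-flow ODE. He, Jain and Zhang stated that after $N$ steps in dimension $d$ their laws are within $O(\sqrt{d/N}+\sqrt{\delta/N})$ in Wasserstein-2 distance, where $\delta$ is the energy of a discrete log–Fokker–Planck residual along the ODE. We ask: *what are the true orders in $d$, $N$ and $\delta$?*

For a residual that is exact for the ODE scheme, we prove

$$W_2(p_k^{\mathrm{SDE}},p_k^{\mathrm{ODE}})\lesssim \frac{\sqrt d}{N}+\sqrt\delta$$

with a dimension-free constant, and we give a matching lower bound. We need Lipschitz drifts, a noise schedule of bounded variation, and ODE scores that are Lipschitz up to an additive constant. If the learned score is bounded, the first term is also $O(N^{-1/2})$ uniformly in $d$. With no condition on the ODE scores, normalized models obey the same bound with $\delta^{1/4}$ in place of $\sqrt\delta$, and this exponent is also optimal. The previously stated term $\sqrt{\delta/N}$ is not attainable: we give a counterexample under its original hypotheses.

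## 1 Introduction

A diffusion model produces samples by running a noising process backward with a learned score. The same network can drive either the reverse SDE or the probability-flow ODE [1]. The two have equal marginals when time is continuous and the learned log-density matches the prior and solves the Fokker–Planck equation. An implemented sampler meets neither requirement, so its output depends on which dynamics is chosen.

**Discrete ODE–SDE gap.** Deveney et al. [2] bounded the continuous-time $W_2$ gap by an unweighted residual on a bounded domain, without tracking the dimension. Chen et al. [3] stated a conditional version. The closest work is that of He, Jain and Zhang [4], who consider Euler schemes on $\mathbb R^d$ with bounded scores and state

$$W_2(p_k^{\mathrm{SDE}},p_k^{\mathrm{ODE}})\le g_{\max}T\sqrt{d/N}+C_{\mathrm{res}}\sqrt{\delta/N}.\tag{1.1}$$

They regard the first term as unavoidable. We show that it can be improved in both $d$ and $N$. The second term is too small: it would make the gap vanish as $N\to\infty$ even for a misspecified model, and Appendix C disproves (1.1).

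**A residual-based viewpoint.** Fokker–Planck residuals were proposed as training penalties in [2, 5]. As in [4], we measure the residual in $L^2$ of the ODE laws, so that it can be estimated from deterministic trajectories. Albergo and Vanden-Eijnden [6, Proposition 5] showed in continuous time that the square root of such an energy bounds the relative entropy of the ODE law with respect to the model density. In our argument this type of estimate leads to the exponent $1/4$. Reaching $1/2$ takes a further inequality.

**Technical challenges.** The trajectories of the two samplers separate by order $\sqrt d$ even when their laws agree, so the comparison must be made between laws. First-order rates for each sampler against its own continuous limit are known under bounds on time derivatives and higher space derivatives of the drift; see Stéphanovitch [7]. We have no such bounds. With only a bounded Hessian, Pedrotti and Whalley [8] proved that the Langevin algorithm has bias $O(h\sqrt d)$. Their proof uses stationarity at a fixed strongly log-concave target, whereas our reference law moves, need not be log-concave, and only approximates the model density. Finally, the residual controls the log-density error but not its gradient.

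**Approach and proof structure.** We first show that the ODE law nearly minimizes the free energy of the model, up to a quadratic transport penalty. The defect is a localized relative entropy, which we bound by the variance of the log-density error using the Föllmer process [9]. We then refine the variational analysis of a Langevin step due to Durmus, Majewski and Miasojedow [10], reducing its error in squared distance from $h^2d$ to $h^3d$. Pairing each noise increment with the *next* score evaluation lets us iterate this estimate without time regularity of the score.

**Main result.** Let $\mathcal I$ be the largest second moment of the learned score along the ODE. For uniform steps,

$$W_2(p_k^{\mathrm{SDE}},p_k^{\mathrm{ODE}})\le C\Big(\min\Big\{\frac{\sqrt d}{N},\sqrt{\frac{\mathcal I}{N}}\Big\}+\sqrt\delta\Big).$$

No dissipativity, Poincaré inequality or regularity of the SDE laws is used. If one keeps the inexact residual and the bounded scores of [4], the discretization term becomes $\min\{1,d/N\}$, which still improves on $\sqrt{d/N}$.

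**Implications.** The discretization term falls below $\varepsilon$ after $O(\sqrt d/\varepsilon)$ steps, against $O(d/\varepsilon^2)$ in (1.1). Extra steps do not remove misspecification. How much a small residual certifies in high dimension depends on the regularity of the ODE law.

## 2 Setup

### 2.1 Time discretization and reverse schemes

Fix $0=t_0<\dots<t_N=T$ and a forward equation $\mathrm dX_t=f(X_t,t)\,\mathrm dt+g(t)\,\mathrm dW_t$ with $0<g\le g_{\max}$. For a learned log-density $u_\theta$, put

$$h_k:=t_k-t_{k-1},\qquad \eta_k:=\tfrac12g(t_k)^2h_k,\qquad u_k:=u_\theta(\cdot,t_k).$$

The drifts are $f_k^{\mathrm{ODE}}:=f(\cdot,t_k)-\frac12g(t_k)^2\nabla u_k$ and $f_k^{\mathrm{SDE}}:=f(\cdot,t_k)-g(t_k)^2\nabla u_k$. The Euler maps are

$$\Psi_k:=\mathrm{id}-h_kf_k^{\mathrm{ODE}},\qquad \Phi_k:=\mathrm{id}-h_kf_k^{\mathrm{SDE}}=\Psi_k+\eta_k\nabla u_k .$$

With independent standard Gaussian vectors $Z_k$, the schemes are

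$$X_{k-1}=\Phi_k(X_k)+\sqrt{2\eta_k}\,Z_k,\qquad Y_{k-1}=\Psi_k(Y_k).\tag{2.1}$$

These are the maps of [4, (2.7)]. The updates printed in [4, (2.4)–(2.5)] carry the opposite drift sign; (2.1) has the sign that reverses time.

Write $p_k=p_k^{\mathrm{SDE}}$ and $q_k=p_k^{\mathrm{ODE}}$ for the laws of $X_k$ and $Y_k$. The common prior $p_N=q_N$ has a smooth positive density and a finite second moment. The functions $u_k$ and $f(\cdot,t_k)$ are smooth. The model is *normalized* if $\int\exp u_k=1$ for all $k$. We write $\nu(\varphi)=\int\varphi\,\mathrm d\nu$ and $\|\cdot\|_k=\|\cdot\|_{L^2(q_k)}$. Matrix norms are operator norms.

### 2.2 Discrete log–Fokker–Planck operator

Define the residual and the log-density error by

$$r_k:=\frac{u_k-u_{k-1}\circ\Psi_k-\log\det D\Psi_k}{h_k},\qquad e_k:=u_k-\log q_k.\tag{2.2}$$

For a model that is smooth in time, $r_k$ tends as $h_k\to0$ to the log–Fokker–Planck residual

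$$\partial_tu_\theta+\nabla\cdot f+f\cdot\nabla u_\theta-\tfrac12g^2\big(|\nabla u_\theta|^2+\Delta u_\theta\big).$$

The residual energy, which includes any mismatch with the prior, is

$$R_N:=\|e_N\|_N^2+\sum_{k=1}^Nh_k\|r_k\|_k^2.$$

The residual of [4, (2.8)], with the transported term taken at the next time level as in [4, (6.2)], is

$$\hat r_k:=\frac{u_k-u_{k-1}\circ\Phi_k}{h_k}+\nabla\cdot f_k^{\mathrm{SDE}}+\frac{g(t_k)^2}2\big(|\nabla u_k|^2+\Delta u_k\big).\tag{2.3}$$

It has the same limit but is exact for neither scheme. We treat both residuals.

## 3 Standing assumptions

**Assumption 3.1 (Lipschitz drifts).** *There are $L>0$ and $K\ge0$ such that for all $k$,*

$$\|\nabla^2u_k\|\le L,\qquad\|Df_k^{\mathrm{ODE}}\|\le K,\qquad \eta_kL\le\tfrac1{500},\qquad h_kK\le\tfrac12 .$$

**Assumption 3.2 (Coarsely Lipschitz ODE scores).** *For all $k,x,y$,*

$$|\nabla\log q_k(x)-\nabla\log q_k(y)|\le\sqrt L+L|x-y|.$$

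*Remark 3.3.* Assumption 3.2 is used only where stated. It allows any sum of a bounded and a Lipschitz score, so it covers Gaussian laws, which [4] excludes. For small steps, [4, Assumption 3.1] implies both of our assumptions, with $L=\max\{H_\theta,4S_\theta^2,4S_{\mathrm{ODE}}^2\}$ in the notation of that paper.

**Lemma 3.4 (Transport of the error).** *Under Assumption 3.1, $e_{k-1}\circ\Psi_k=e_k-h_kr_k$. Consequently $\|e_k\|_k^2\le(1+T)R_N$ for all $k$.*

*Proof.* Since $h_kK\le\frac12$, the map $\Psi_k$ is a diffeomorphism and $\log q_{k-1}\circ\Psi_k=\log q_k-\log\det D\Psi_k$. This gives the identity. Hence $\|e_{k-1}\|_{k-1}\le\|e_k\|_k+h_k\|r_k\|_k$. Sum and apply Cauchy–Schwarz. □

Let $\mathcal P_2$ be the set of laws with finite second moment. Put $H(\nu):=\int\nu\log\nu$, with value $+\infty$ if $\nu$ has no density, and let $\gamma_t$ be the density of $\mathcal N(0,t\,\mathrm{Id})$. We use four standard facts.

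- **(F1)** If a probability density $\rho$ satisfies $-\nabla^2\log\rho\succeq\alpha\,\mathrm{Id}$ with $\alpha>0$, then $\mathrm{Cov}(\rho)\preceq\alpha^{-1}\mathrm{Id}$ and $W_2^2(\nu,\rho)\le2\alpha^{-1}\mathrm{KL}(\nu\|\rho)$ for all $\nu$ [11].
- **(F2)** For standard Gaussian $Z$ and locally Lipschitz $\varphi$, $\operatorname{Var}\varphi(Z)\le\mathbb E|\nabla\varphi(Z)|^2$ [11].
- **(F3)** Let $\mu,q\in\mathcal P_2$ with $H(q)<\infty$, and set $\mu_s:=\mu*\gamma_{2s}$. Then $H(\mu_s)$ is finite and nonincreasing for $s>0$, and [12, Chapter 11]
$$W_2^2(\mu_t,q)\le W_2^2(\mu,q)+2\int_0^t\big(H(q)-H(\mu_s)\big)\,\mathrm ds.$$
- **(F4)** Let $q$ be a positive density. Brownian motion on $[0,\tau]$ started at $y$, reweighted in proportion to the value of $q$ at its endpoint, solves $\mathrm dU_s=\nabla\log(q*\gamma_{\tau-s})(U_s)\,\mathrm ds+\mathrm dB_s$. This is the Föllmer process [9].

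## 4 Main result

Set $\eta_{N+1}:=0$ and

$$\Theta:=\sum_{k=1}^N|\eta_k-\eta_{k+1}|,\qquad\mathcal I:=\max_k\|\nabla u_k\|_k^2,\qquad\varepsilon_N:=\min\big\{\Theta\sqrt d,\sqrt{\Theta\mathcal I}\big\}.$$

Let $V_g$ be $g_{\max}^2$ plus the total variation of $g^2$. For uniform steps, $\Theta\le TV_g/(2N)$.

**Theorem 4.1 (Discrete ODE–SDE gap).** *Let Assumption 3.1 hold and let $R_N\le\delta$. There is a constant $C$, depending only on $(L,K,T,g_{\max})$, such that for every $k=0,\dots,N$:*

*(a) if Assumption 3.2 holds, then $W_2(p_k,q_k)\le C(\varepsilon_N+\sqrt\delta)$;*

*(b) if the model is normalized, then $W_2(p_k,q_k)\le C(\varepsilon_N+\delta^{1/4})$.*

**Theorem 4.2 (Optimality).** *Take $T=1$, $g^2=2$, uniform steps and $\delta\in(0,1]$. In each case below there is a model with $R_N\le\delta$ that satisfies Assumption 3.1 with absolute constants $L,K$. The constant $c>0$ is absolute.*

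*(a) For all $d\ge1$ and $N\ge500$, there is a normalized model with $f(x,t)=-x$ that satisfies Assumption 3.2 and $W_2(p_0,q_0)\ge c(\sqrt d/N+\sqrt\delta)$.*

*(b) For some $d=d(\delta)$ and all large $N$, there is a normalized model with $W_2(p_0,q_0)\ge c\,\delta^{1/4}$.*

*(c) For some $d=d(\delta)$ and all large $N$, there is an unnormalized model with $W_2(p_0,q_0)\ge c$.*

Thus both exponents of $\delta$ in Theorem 4.1 are optimal. If Assumption 3.2 and normalization are both dropped, a small residual gives no dimension-free guarantee.

**Corollary 4.3 (The residual of [4]).** *Let the steps be uniform, let $V_g<\infty$, and let Assumption 3.1 hold. Suppose that $e_N=0$ and that $|\nabla u_k|,|\nabla\log q_k|\le\frac12\sqrt L$ for all $k$. If $\sum_kh_k\|\hat r_k\|_k^2\le\delta$, then*

$$W_2(p_k,q_k)\le C\big(\min\{1,d/N\}+\sqrt\delta\big),$$

*where $C$ depends only on $(L,K,T,V_g)$.*

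*Remark 4.4 (Where the dimension enters).* If $|\nabla u_k|\le S$, then $\varepsilon_N\le S\sqrt\Theta$, and Theorem 4.1 does not involve $d$ at all. Bounded variation of the schedule is needed only for the improved rates. For arbitrary bounded $g$, the theorem also holds with $\sqrt{d\max_kh_k}$ in place of $\varepsilon_N$ (Remark 7.3).

*Remark 4.5 (Limitations).* The constant $C$ is exponential in $KT+Lg_{\max}^2T$. The examples in Theorem 4.2(b) and (c) use a nonlinear forward drift. We do not know whether the dimension-free rate $N^{-1/2}$, or the rate $d/N$ in Corollary 4.3, is optimal for bounded scores.

## 5 Proof outline

The proof of Theorem 4.1 has two parts.

1. **Free-energy estimate.** We define a number $\mathcal D_k$ that measures how far $q_k$ is from locally minimizing $H(\nu)-\nu(u_k)$, and bound it by the residual energy.
2. **Variational inequality.** We prove $W_2(p_k,q_k)\lesssim\varepsilon_N+\max_j\sqrt{\mathcal D_j}$ from Assumption 3.1 alone.

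Appendix A proves Corollary 4.3, Appendix B proves Theorem 4.2, and Appendix C disproves (1.1).

## 6 Step I: Free-energy estimate

Fix $k$ with $e_k\in L^2(q_k)$, and write $u,q,e$ for $u_k,q_k,e_k$. Set

$$\rho:=\exp u,\qquad F(\nu):=H(\nu)-\nu(u),\qquad\tau:=\frac1{36L}.$$

Since $u$ grows at most quadratically, $H(q)$ is finite and $F(q)=-q(e)$.

### 6.1 A localized relative entropy

In this section a subscript $t\in[0,\tau]$ on a density denotes convolution with $\gamma_t$, and $e_t:=\log(\rho_t/q_t)$. The function $\rho_t$ is finite because $L\tau<1$. The quadratic bounds on $u$, and Jensen's inequality for $q_\tau$, show that $|e_\tau|$ grows at most quadratically.

For $m\in\{q,\rho\}$, consider the probability density $m^y(x):=m(x)\gamma_\tau(y-x)/m_\tau(y)$. Define

$$J(y):=\mathrm{KL}(q^y\|\rho^y)=e_\tau(y)-q^y(e),\qquad\mathcal D_k:=q_\tau(J)=q_\tau(e_\tau)-q(e).\tag{6.1}$$

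The quantity $\mathcal D_k$ is the excess recovery-likelihood loss of Gao et al. [13].

**Proposition 6.1 (Approximate minimality).** *Under Assumption 3.1, every $\nu\in\mathcal P_2$ satisfies*

$$F(q)-F(\nu)\le2\mathcal D_k+40L\,W_2^2(\nu,q).\tag{6.2}$$

*Proof.* The function $\rho(x)\gamma_\tau(y-x)\exp(-e_\tau(y))$ is a probability density on $\mathbb R^{2d}$. The relative entropy of $\nu(x)\gamma_\tau(y-x)$ with respect to it equals $F(\nu)+\nu_\tau(e_\tau)$ and is nonnegative. Hence

$$F(q)-F(\nu)\le\mathcal D_k+\nu_\tau(e_\tau)-q_\tau(e_\tau).$$

Differentiating the convolutions gives

$$\nabla e_\tau(y)=\frac{\operatorname{mean}(\rho^y)-\operatorname{mean}(q^y)}\tau,\qquad\nabla^2e_\tau(y)=\frac{\mathrm{Cov}(\rho^y)-\mathrm{Cov}(q^y)}{\tau^2}.$$

Apply (F1) to $\rho^y$ with $\alpha=35L$, noting that $1/(\alpha\tau^2)\le40L$. This yields $\nabla^2e_\tau\preceq40L\,\mathrm{Id}$ and $|\nabla e_\tau|^2\le80LJ$.

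Now apply Taylor's formula along an optimal coupling of $q_\tau$ and $\nu_\tau$. Their distance is at most $W:=W_2(\nu,q)$, so

$$\nu_\tau(e_\tau)-q_\tau(e_\tau)\le\sqrt{80L\mathcal D_k}\,W+20LW^2\le\mathcal D_k+40LW^2.\qquad\square$$

### 6.2 Coarse regularity under the heat flow

The coupling in the next proof is a known device for bounding transport distances between perturbed log-concave laws; see [14].

**Lemma 6.2.** *Let $m>0$ be smooth with $|\nabla\log m(x)-\nabla\log m(x')|\le S+L|x-x'|$. Then for $0<t\le\tau$,*

$$|\nabla\log m_t(y)-\nabla\log m_t(y')|\le\tfrac{36}{35}\big(S+L|y-y'|\big).$$

*Proof.* Let $m^{y,t}$ be the probability density proportional to $m(x)\gamma_t(y-x)$. Integration by parts gives

$$\nabla\log m_t(y)=m^{y,t}(\nabla\log m).\tag{6.3}$$

Run stationary Langevin diffusions for $m^{y,t}$ and $m^{y',t}$ with the same Brownian motion. The first has drift $\nabla\log m(x)-(x-y)/t$. The distance $\Delta$ between them satisfies

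$$\dot\Delta\le-(t^{-1}-L)\Delta+S+|y-y'|/t.$$

Letting time tend to infinity gives $W_1(m^{y,t},m^{y',t})\le(St+|y-y'|)/(1-Lt)$. By (6.3), the difference of the scores is at most $S+LW_1\le(S+L|y-y'|)/(1-Lt)$. □

### 6.3 From the residual to the localized entropy

**Proposition 6.3 (Entropy–variance inequality).** *Under Assumptions 3.1 and 3.2, $\mathcal D_k\le\operatorname{Var}_q(e)$.*

*Proof.* By the law of total variance, it suffices to show that $J(y)\le\operatorname{Var}_{q^y}(e)$ for each $y$.

Lemma 6.2 applies to $q$ with $S=\sqrt L$ and to $\rho$ with $S=0$. By dominated convergence, $\log q_t$, $\log\rho_t$ and their gradients are jointly continuous up to $t=0$. So both scores grow at most linearly, uniformly in $t\le\tau$. It follows that for each continuous path $\omega$ with $\omega_0=0$, the equation

$$U_s=y+\omega_s+\int_0^s\nabla\log q_{\tau-s'}(U_{s'})\,\mathrm ds'$$

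has a unique solution on $[0,\tau]$. When $\omega=B$ is Brownian, $\sup_s|U_s|$ has all moments, and $U_\tau\sim q^y$ by (F4).

*A martingale decomposition.* The heat equation gives

$$\partial_te_t=\tfrac12\Delta e_t+\nabla\log q_t\cdot\nabla e_t+\tfrac12|\nabla e_t|^2.$$

By Itô's formula,

$$e(U_\tau)=e_\tau(y)+M-\tfrac12\Gamma^2,\tag{6.4}$$

where

$$M:=\int_0^\tau\nabla e_{\tau-s}(U_s)\cdot\mathrm dB_s,\qquad\Gamma:=\Big(\int_0^\tau|\nabla e_{\tau-s}(U_s)|^2\,\mathrm ds\Big)^{1/2}.$$

Taking expectations and using (6.1) gives

$$\mathbb EM^2=\mathbb E\Gamma^2=2J(y).\tag{6.5}$$

We show that $\Gamma^2$ fluctuates too little to cancel $M$.

*Fluctuations of $\Gamma^2$.* For two driving paths, Lemma 6.2 and Grönwall's inequality give

$$\|U-U'\|_\infty\le\exp(\tfrac1{35})\big(\|\omega-\omega'\|_\infty+\tfrac{36}{35}\sqrt L\,\tau\big).$$

A second use of Lemma 6.2, with $L\tau=1/36$, gives

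$$|\Gamma(\omega)-\Gamma(\omega')|\le\tfrac{36}{35}\sqrt\tau\big(\sqrt L+2L\|U-U'\|_\infty\big)\le a+b\,\tau^{-1/2}\|\omega-\omega'\|_\infty,$$

where $a=0.19$ and $b=0.06$. Put

$$\widetilde\Gamma(\omega):=\inf_{\omega'}\big\{\Gamma(\omega')+b\,\tau^{-1/2}\|\omega-\omega'\|_\infty\big\}.$$

This function is $b\tau^{-1/2}$-Lipschitz and satisfies $0\le\widetilde\Gamma\le\Gamma\le\widetilde\Gamma+a$.

A polygonal interpolation of $B$ is a linear image of a standard Gaussian vector $Z$, with supremum norm at most $\sqrt\tau|Z|$. Applying (F2) and refining the polygon gives $\operatorname{Var}(\widetilde\Gamma^2)\le4b^2\,\mathbb E\widetilde\Gamma^2$. Also $0\le\Gamma^2-\widetilde\Gamma^2\le2a\Gamma$. Writing $\operatorname{sd}$ for the standard deviation, we obtain

$$\operatorname{sd}(\Gamma^2)\le2(a+b)\sqrt{\mathbb E\Gamma^2}=\tfrac12\sqrt{2J(y)}.$$

By (6.4) and (6.5),

$$\operatorname{sd}\big(e(U_\tau)\big)\ge\operatorname{sd}(M)-\tfrac12\operatorname{sd}(\Gamma^2)\ge\tfrac34\sqrt{2J(y)}\ge\sqrt{J(y)}.\qquad\square$$

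**Corollary 6.4.** *Let Assumption 3.1 hold and let $R_N\le\delta$. Under Assumption 3.2, $\mathcal D_k\le(1+T)\delta$. For a normalized model, $\mathcal D_k\le\sqrt{(1+T)\delta}$.*

*Proof.* The first claim combines Proposition 6.3 with Lemma 3.4. The second is a discrete form of [6, Proposition 5]. Normalization gives $q_\tau(e_\tau)=-\mathrm{KL}(q_\tau\|\rho_\tau)\le0$, so $\mathcal D_k\le-q(e)\le\|e_k\|_k$. □

## 7 Step II: Variational inequality and $W_2$ bound

### 7.1 One Langevin step

Keep $u,q,F$ as in Section 6, and put $G_s:=\mathrm{id}+s\nabla u$ and $\mathcal I_k:=q(|\nabla u|^2)$.

**Lemma 7.1 (Gradient step).** *If $\nu\in\mathcal P_2$, $H(\nu)<\infty$ and $0\le sL\le\frac12$, then*

$$F((G_s)_\#\nu)\le F(\nu)-s\,\nu\big(\Delta u+|\nabla u|^2\big)+s^2L^2d+\tfrac12s^2L\,\nu(|\nabla u|^2).\tag{7.1}$$

*Moreover,*

$$\mathcal I_k\le2Ld+400L\mathcal D_k.\tag{7.2}$$

*Proof.* Change of variables gives $H((G_s)_\#\nu)=H(\nu)-\nu(\log\det DG_s)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we have $\log\det DG_s\ge s\Delta u-s^2L^2d$. Taylor's formula gives $u\circ G_s\ge u+(s-\frac12s^2L)|\nabla u|^2$. These prove (7.1).

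Next take $\nu=q$ and $s=1/(100L)$. Using $\Delta u\ge-Ld$, (6.2) and $W_2^2((G_s)_\#q,q)\le s^2\mathcal I_k$, we find

$$s(\mathcal I_k-Ld)-s^2L^2d-\tfrac12s^2L\mathcal I_k\le2\mathcal D_k+40Ls^2\mathcal I_k.$$

That is, $0.595\,\mathcal I_k\le1.01\,Ld+200L\mathcal D_k$, which implies (7.2). □

**Proposition 7.2 (One-step inequality).** *For $\mu\in\mathcal P_2$ and $0\le\eta L\le\frac1{500}$,*

$$W_2^2\big((G_\eta)_\#(\mu*\gamma_{2\eta}),q\big)\le\exp(500L\eta)\Big(W_2^2(\mu,q)+5\eta\mathcal D_k+\min\{31\eta^3L^2d,\,3\eta^2\mathcal I_k\}\Big).$$

*Proof.* For $0\le s\le\eta$, set $\mu_s:=\mu*\gamma_{2s}$ and $\nu_s:=(G_s)_\#\mu_s$, and define

$$w_s:=W_2(\mu_s,q),\qquad z_s:=W_2^2(\nu_s,q),\qquad\sigma_s^2:=\mu_s(|\nabla u|^2).$$

Let $\bar w$ and $\bar z$ be the suprema of $w_s$ and $z_s$; both are finite. Since $\nabla u$ is $L$-Lipschitz and $w_s\le\sqrt{z_s}+s\sigma_s$,

$$|\sigma_s-\sqrt{\mathcal I_k}|\le L\bar w,\qquad\bar w^2\le3(\bar z+\eta^2\mathcal I_k).\tag{7.3}$$

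Fix $t\le\eta$ and let $(X,Y)$ be an optimal coupling of $\mu_t$ and $q$. Expand $|X+t\nabla u(X)-Y|^2$ and use

$$\langle\nabla u(X),X-Y\rangle\le u(X)-u(Y)+\tfrac L2|X-Y|^2.$$

This gives $z_t\le(1+tL)w_t^2+2t(\mu_t(u)-q(u))+t^2\sigma_t^2$. By (F3),

$$z_t\le z_0+\eta L\bar w^2+2\int_0^t\Big[F(q)-H(\mu_s)+\mu_t(u)+s\sigma_t^2\Big]\mathrm ds.\tag{7.4}$$

*Third-order error.* The heat equation and Fubini's theorem give

$$\int_0^t\big(\mu_t(u)-\mu_s(u)\big)\,\mathrm ds=\int_0^ts\,\mu_s(\Delta u)\,\mathrm ds.$$

So the integrand in (7.4) may be replaced by $F(q)-F(\mu_s)+s\mu_s(\Delta u)+s\sigma_t^2$. Bounding its last two terms separately would cost order $\eta^2d$. Instead we use (7.1) to absorb them into the free energy of $\nu_s$:

$$z_t\le z_0+\eta L\bar w^2+2\int_0^t\Big[F(q)-F(\nu_s)+s(\sigma_t^2-\sigma_s^2)+s^2L^2d+\tfrac12s^2L\sigma_s^2\Big]\mathrm ds.$$

By (6.2), $F(q)-F(\nu_s)\le2\mathcal D_k+40L\bar z$. By (7.3),

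$$\sigma_t^2-\sigma_s^2\le4L\bar w\big(\sqrt{\mathcal I_k}+L\bar w\big),\qquad\sigma_s^2\le2\mathcal I_k+2L^2\bar w^2.$$

Also $4\eta^2L\bar w\sqrt{\mathcal I_k}\le2\eta L\bar w^2+2\eta^3L\mathcal I_k$. Inserting these bounds, and then (7.3) and (7.2), gives

$$\begin{aligned}z_t&\le z_0+4\eta\mathcal D_k+80\eta L\bar z+4\eta L\bar w^2+3\eta^3L\mathcal I_k+\eta^3L^2d\\&\le z_0+4\eta\mathcal D_k+92\eta L\bar z+15\eta^3L\mathcal I_k+\eta^3L^2d\\&\le z_0+5\eta\mathcal D_k+92\eta L\bar z+31\eta^3L^2d.\end{aligned}$$

*Dimension-free error.* Here we argue as in [10]. Use $H(\mu_s)\ge H(\mu_t)$ in (7.4), and apply (6.2) to $\mu_t$. With (7.3), this gives

$$z_t\le z_0+4\eta\mathcal D_k+82\eta L\bar w^2+2\eta^2\mathcal I_k\le z_0+4\eta\mathcal D_k+246\eta L\bar z+3\eta^2\mathcal I_k.$$

In both estimates, take the supremum over $t$ and use $(1-250\eta L)^{-1}\le\exp(500\eta L)$. □

### 7.2 Staggering and discrete Grönwall

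*Proof of Theorem 4.1.* Let $\mathcal D:=\max_k\mathcal D_k$, and define

$$\widetilde X_k:=X_k+\eta_{k+1}\nabla u_k(X_k),\qquad b_k:=W_2(\operatorname{Law}\widetilde X_k,q_k),\qquad s_k:=\big(\mathbb E|\nabla u_k(X_k)|^2\big)^{1/2}.$$

Then $b_N=0$, and $\max_k\eta_k\le\Theta\le2\sum_k\eta_k\le g_{\max}^2T$. We have $s_k\le\sqrt{\mathcal I}+LW_2(p_k,q_k)$ and $W_2(p_k,q_k)\le b_k+\eta_{k+1}s_k$. Together these imply

$$s_k\le2(\sqrt{\mathcal I}+Lb_k),\qquad W_2(p_k,q_k)\le2b_k+2\Theta\sqrt{\mathcal I}.\tag{7.5}$$

From the definitions,

$$\Phi_k(X_k)-\Psi_k(\widetilde X_k)=(\eta_k-\eta_{k+1})\nabla u_k(X_k)+h_k\big(f_k^{\mathrm{ODE}}(\widetilde X_k)-f_k^{\mathrm{ODE}}(X_k)\big).$$

Its $L^2$ norm is at most $\lambda_ks_k$, where $\lambda_k:=|\eta_k-\eta_{k+1}|+h_kK\eta_{k+1}$. The map $\Psi_k$ is $(1+h_kK)$-Lipschitz and sends $q_k$ to $q_{k-1}$. Therefore

$$W_2(\operatorname{Law}\Phi_k(X_k),q_{k-1})\le(1+h_kK+2L\lambda_k)b_k+2\lambda_k\sqrt{\mathcal I}.$$

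The passage from $\Phi_k(X_k)$ to $\widetilde X_{k-1}$ is exactly the step in Proposition 7.2, at index $k-1$ and with $\eta=\eta_k$. Hence

$$b_{k-1}\le\exp(250L\eta_k)\Big[\big((1+h_kK+2L\lambda_k)b_k+2\lambda_k\sqrt{\mathcal I}\big)^2+E_k\Big]^{1/2},$$

where $E_k:=5\eta_k\mathcal D+\min\{31\eta_k^3L^2d,\,3\eta_k^2\mathcal I\}$.

For $x,y,z\ge0$ we have $\sqrt{(x+\sqrt y)^2+z}\le x+\sqrt{y+z}$. Backward induction therefore yields

$$b_k\le\exp\Big(\sum_j(250L\eta_j+Kh_j+2L\lambda_j)\Big)\Big(2\sqrt{\mathcal I}\sum_j\lambda_j+\Big(\sum_jE_j\Big)^{1/2}\Big).$$

Here $\sum_j\lambda_j\le\min\{(1+KT)\Theta,\,2g_{\max}^2T\}$ and $\sum_jE_j\le C(\mathcal D+\varepsilon_N^2)$. Finally, $\Theta\sqrt{\mathcal I}$ is at most $C\sqrt{\Theta\mathcal I}$, and by (7.2) it is also at most $C(\Theta\sqrt d+\sqrt{\mathcal D})$. With (7.5), we conclude that

$$W_2(p_k,q_k)\le C\big(\varepsilon_N+\sqrt{\mathcal D}\big).\tag{7.6}$$

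Corollary 6.4 now gives both parts of the theorem. □

*Remark 7.3 (Rough schedules).* Put $X':=X_k+\sqrt{2\eta_k}Z_k$ and $\widehat X:=X'+\eta_k\nabla u_k(X')$. Then

$$X_{k-1}-\Psi_k(\widehat X)=\eta_k\big(\nabla u_k(X_k)-\nabla u_k(X')\big)+h_k\big(f_k^{\mathrm{ODE}}(\widehat X)-f_k^{\mathrm{ODE}}(X_k)\big),$$

which has $L^2$ norm at most $Ch_k(\sqrt{\eta_kd}+\eta_ks_k)$. Proposition 7.2 with $\mu=p_k$ gives

$$W_2(p_{k-1},q_{k-1})\le(1+Ch_k)\sqrt{W_2^2(p_k,q_k)+E_k}+Ch_k\big(\sqrt{\eta_kd}+\eta_k\sqrt{\mathcal I}\big).$$

The same induction and (7.2) prove (7.6) with $\sqrt{d\max_kh_k}$ in place of $\varepsilon_N$.

## A The residual built on the SDE map

*Proof of Corollary 4.3.* Assumption 3.2 holds, and each $e_k$ is Lipschitz, so (7.6) applies. By (6.3), $|\nabla e_t|\le\sqrt L$ in Section 6, and (6.5) gives $\mathcal D\le1$. Since $\mathcal I\le L$, the gap is at most $C$. This settles the case $d>N$.

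Let $d\le N$ and $h=T/N$. By (7.6) and Proposition 6.3, it suffices to prove $\|e_j\|_j\le C(hd+\sqrt\delta)$ for all $j$. Fix $k$ and put

$$v:=f_k^{\mathrm{ODE}},\qquad\psi:=u_{k-1}\circ\Psi_k-u_k,\qquad\zeta:=(\nabla u_{k-1})\circ\Psi_k-\nabla u_k.$$

Then $|\zeta|+\|D\zeta\|\le C$ and $|\nabla\psi-\zeta|\le Ch$. Taylor expansion of $u_{k-1}(\Psi_k+\eta_k\nabla u_k)$ in (2.3) gives

$$h\hat r_k=-\psi+h\nabla\cdot v-\eta_k\langle\nabla u_k,\zeta\rangle+O(h^2).\tag{A.1}$$

The logarithmic series gives $|\log\det D\Psi_k+h\nabla\cdot v|\le dh^2K^2$. Hence

$$hr_k=h\hat r_k+\tfrac12\eta_k\big(|\nabla u_{k-1}|^2\circ\Psi_k-|\nabla u_k|^2-|\zeta|^2\big)+O(h^2d).\tag{A.2}$$

We next bound $A_k:=\||\zeta|^2\|_k$. The vector field $V:=q_k|\zeta|^2\zeta$ satisfies $|V|+\|DV\|\le Cq_k|\zeta|^2$. Integration by parts gives

$$A_k^2=\int\langle\zeta,V\rangle\le-\int\psi\,\nabla\cdot V+ChA_k,\qquad\int(\nabla\cdot v)(\nabla\cdot V)=\int\operatorname{tr}(Dv\,DV).$$

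Cutoffs justify both steps, because $\psi$ and $v$ are Lipschitz and $q_k\in\mathcal P_2$. Both $|\nabla\cdot V|$ and $|\operatorname{tr}(Dv\,DV)|$ are at most $Cd\,q_k|\zeta|^2$. Substituting $\psi=h\nabla\cdot v-h\hat r_k+O(h)$ from (A.1) and applying Cauchy–Schwarz yields

$$A_k\le Chd\,(1+\|\hat r_k\|_k).$$

By Lemma 3.4, $e_j(Y_j)=-\sum_{k>j}hr_k(Y_k)$. Insert (A.2). After summation by parts, the differences of squared scores contribute at most $C\Theta\le Ch$. Thus

$$\|e_j\|_j\le\sqrt{T\delta}+Chd+\tfrac12\sum_k\eta_kA_k\le\sqrt{T\delta}+Chd\,(1+\sqrt\delta).$$

Since $hd\le T$, the claim follows. □

## B Lower bounds

Here $T=1$, $g^2=2$ and $\eta_k=h=1/N$.

### B.1 A Gaussian model

We add a moving mean to the standard Gaussian example of Langevin bias [15].

*Proof of Theorem 4.2(a).* Let $\beta=\sqrt\delta/2$, let $\mathbf v$ be a unit vector, and write $j=N-k$. Take $f=-x$ and $u_k(x)=\log\gamma_1(x-m_j\mathbf v)$ with $m_j=\beta jh$. The prior is $\gamma_1$. Then

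$$\Psi_k(x)=x+hm_j\mathbf v,\qquad\Phi_k(x)=(1-h)x+2hm_j\mathbf v.$$

Thus $q_k=\mathcal N(y_j\mathbf v,\mathrm{Id})$ with $0\le y_j\le\beta/2$, and both assumptions hold with $L=1$ and $K=0$. The residual is

$$r_k=(m_j-\beta)(x\cdot\mathbf v-m_j)+\tfrac h2(m_j-\beta)^2.$$

So $\|r_k\|_k\le2\beta$ and $R_N\le\delta$.

Solving the linear recursions gives $p_0=\mathcal N\big(2\beta(1-h)^N\mathbf v,\,(1+a)\mathrm{Id}\big)$, where $a=h^2\sum_{j=0}^{N-1}(1-h)^{2j}$. Since $(1-h)^N\ge(3/4)^4$, the means of $p_0$ and $q_0$ differ by at least $\beta/8$, and $h/10\le a\le h$. Therefore

$$W_2^2(p_0,q_0)\ge\frac{\beta^2}{64}+d\big(\sqrt{1+a}-1\big)^2\ge\frac\delta{256}+\frac d{900N^2}.\qquad\square$$

### B.2 Hiding a residual at small scales

We misspecify the model in one coordinate. A small, rapidly oscillating flow in the other coordinates then cancels most of the residual. This flow is a Knothe–Rosenblatt map for a variant of a Riesz product.

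*Proof of Theorem 4.2(b) and (c).*

**The model.** Write $s=1-t$ and $(z,x)\in\mathbb R\times\mathbb R^n$. Let $\varpi(z):=1/(\pi\cosh z)$. Fix a smooth $\chi_0$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi_0'>0$ on $(0,1)$. For $R\ge1$, put $\chi(z):=\chi_0(z-R)$ and $\epsilon:=\exp(-R)$. Take the prior $\varpi\otimes\gamma_1$ and

$$u_\theta:=\log\varpi(z)+\log\gamma_1(x)+s^2\chi(z)-\log A_s,\qquad A_s:=\varpi\big(\exp(s^2\chi)\big).$$

The model is normalized, $e_N=0$, and the Hessian is bounded by an absolute constant. Also $|\partial_s\log A_s|\le C\epsilon$.

**The flow.** Fix $\kappa\in(0,\frac12]$ and $\ell\in(0,1)$. Put $\vartheta_i:=x_i/\ell^i$ and $\beta:=\exp(s^2\chi(z))-1$. Define $P_0:=\kappa$ and

$$P_i:=P_{i-1}+\kappa P_{i-1}(1-P_{i-1})\cos\vartheta_i,\qquad c_i:=\frac{\kappa\beta P_{i-1}(1-P_{i-1})}{\kappa+\beta P_{i-1}}.$$

Then $0<P_i<1$, $0\le c_i\le\frac12$ and $0\le\partial_\beta c_i\le\frac14$. Moreover $\beta\ge s^2\chi$ and $0\le\partial_s\beta\le6s\chi$. Set

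$$\phi_s(z,x):=(z,x^s),\qquad x_i^s:=x_i+\ell^ic_i\sin\vartheta_i.$$

This is a triangular diffeomorphism with $\phi_0=\mathrm{id}$. Its $i$th diagonal derivative is

$$1+c_i\cos\vartheta_i=\frac{\kappa+\beta P_i}{\kappa+\beta P_{i-1}},$$

so

$$\det D\phi_s=(1+\beta P_n/\kappa)\exp(-s^2\chi).\tag{B.1}$$

The diagonal entries of $D\phi_s$ are at least $\frac12$, and their $s$-derivatives have modulus at most $\frac32$. For fixed $\kappa$ and $n$, all off-diagonal entries of $D\phi_s$ and $\partial_sD\phi_s$ are $O(\ell)$ uniformly. So for small $\ell$ we have $\|(D\phi_s)^{-1}\|\le3$ and $\|\partial_sD\phi_s\|\le2$.

For $s=1-t_k$, choose

$$f(\cdot,t_k):=h^{-1}\big(\mathrm{id}-\phi_{s+h}\circ\phi_s^{-1}\big)+\nabla u_k.$$

Then $\Psi_k=\phi_{s+h}\circ\phi_s^{-1}$, and Assumption 3.1 holds with $K=6$ for large $N$.

**The residual.** We have $q_k=(\phi_s)_\#q_N$. By (B.1), $e_k\circ\phi_s$ equals

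$$\mathcal E_s:=\tfrac12\big(|x|^2-|x^s|^2\big)-\log A_s+\log(1+\beta P_n/\kappa).$$

The identity in Lemma 3.4 and Jensen's inequality give $R_N\le\int_0^1q_N(|\partial_s\mathcal E_s|^2)\,\mathrm ds$.

The derivative of the first term of $\mathcal E_s$ tends to zero in $L^2$ as $\ell\to0$. The derivative of the second is $O(\epsilon)$. With $y:=\chi P_n$, the derivative of the third lies between $0$ and $6sy/(\kappa+s^2y)$, and

$$\int_0^\infty\frac{s^2y^2}{(\kappa+s^2y)^2}\,\mathrm ds=\frac\pi4\sqrt{\frac y\kappa}\le\sqrt{\frac{P_n}\kappa}.$$

As $\ell\to0$, the angles $\vartheta_i$ modulo $2\pi$ converge in law to independent uniform angles. For uniform angles, $(P_i)$ is a bounded martingale, and summing its squared increments gives $\sum_i\mathbb E[P_i^2(1-P_i)^2]<\infty$. Its limit therefore lies in $\{0,1\}$ and equals $1$ with probability $\kappa$. Consequently

$$\lim_{n\to\infty}\lim_{\ell\to0}q_N\big(\sqrt{P_n/\kappa}\big)=\sqrt\kappa.$$

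Choose $\kappa$ small, then $n$ large, then $\ell$ small. Uniformly in $N$, this gives

$$R_N\le C\epsilon^2+\delta/2,\tag{B.2}$$

where the first term comes only from $\log A_s$.

**The gap.** The $z$-marginal of $q_0$ is $\varpi$. The $z$-coordinate of the stochastic sampler is the Euler scheme for

$$\mathrm dU_s=\big(-\tanh U_s+s^2\chi'(U_s)\big)\mathrm ds+\sqrt2\,\mathrm dB_s,\qquad U_0\sim\varpi.$$

Its final law converges in $W_2$ to that of $U_1$ as $N\to\infty$.

Let $\bar U$ solve the same equation without the term $s^2\chi'$, with the same start and noise. Then $\bar U$ is stationary. The difference $\Delta:=U-\bar U$ satisfies $\dot\Delta_s=a_s\Delta_s+s^2\chi'(\bar U_s)$ with $|a_s|\le C$. Hence

$$\Delta_1\ge c\int_0^1s^2\chi'(\bar U_s)\,\mathrm ds\ge0.$$

With probability at least $c\epsilon$, the process $\bar U$ starts in $[R+\frac38,R+\frac58]$ and stays in $[R+\frac14,R+\frac34]$ until time $1$. This follows from Girsanov's theorem, since its drift is bounded by $1$. On this event $\chi(U_1)-\chi(\bar U_1)\ge c$, and elsewhere the difference is nonnegative.

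Let $W:=W_2(\operatorname{Law}U_1,\varpi)$. Taylor's formula along an optimal coupling, with $\varpi(\chi'^2)\le C\epsilon$, gives

$$c\epsilon\le\mathbb E\chi(U_1)-\varpi(\chi)\le C\big(\sqrt\epsilon\,W+W^2\big).$$

Thus $W\ge c\sqrt\epsilon$. Projecting on the first coordinate gives $W_2(p_0,q_0)\ge c\sqrt\epsilon$ for all large $N$.

For (b), take $\epsilon$ to be a small absolute multiple of $\sqrt\delta$ in (B.2). For (c), take $R=1$ and delete $\log A_s$ from the model. This changes neither sampler and removes the first term of (B.2). □

## C A counterexample to (1.1)

**Proposition C.1.** *The bound (1.1) fails under the hypotheses of [4], with the residual of [4] and with either sign convention for the schemes.*

*Proof.* Take $d=T=1$, $g^2=2$, the prior $\varpi$, $u_\theta=\log\varpi$ and $f(x)=-x-2\tanh x$. Then $f^{\mathrm{SDE}}=-x$ and $f^{\mathrm{ODE}}=-x-\tanh x$. We check the hypotheses of [4] uniformly in $N\ge4$.

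- Both drifts are Lipschitz, $xf^{\mathrm{ODE}}(x)\le-x^2$, and $|u_\theta'|,|u_\theta''|\le1$.
- Each $X_k$ equals $aX_N$ plus an independent Gaussian, with $a\in[\frac14,3]$. Its score is a conditional mean of the bounded score of $aX_N$. The derivative of its score is the conditional mean of the derivative plus the conditional variance. Both are therefore bounded.
- We have $|\Psi_k'-1|\le2h$, $|\Psi_k''|\le h$ and
$$(\log q_{k-1})'\circ\Psi_k=\frac{(\log q_k)'-\Psi_k''/\Psi_k'}{\Psi_k'}.$$
So the ODE scores are bounded. As uniformly Lipschitz images of $\varpi$, the laws $q_k$ have bounded second moments and satisfy a uniform Poincaré inequality.
- Since $|\hat r_k(x)|\le|x|+2$, the residual energy is bounded.

Thus (1.1) would give $W_2(p_0,q_0)\to0$ as $N\to\infty$. But the two schemes converge in $L^2$ to

$$\mathrm dX_s=\pm X_s\,\mathrm ds+\sqrt2\,\mathrm dB_s,\qquad\dot Y_s=\pm(Y_s+\tanh Y_s),$$

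where the upper sign corresponds to (2.1). The difference $m(s):=\mathbb EX_s^2-\mathbb EY_s^2$ satisfies $m(0)=0$ and

$$m'=\pm2m+2\big(1\mp\mathbb E[Y_s\tanh Y_s]\big).$$

With the lower sign, the forcing term is positive. With the upper sign, integration by parts gives $\mathbb E[Y_s\tanh Y_s]=1$ at $s=0$, and $|Y_s|$ increases strictly. So the forcing term is negative for $s>0$. In both cases $m(1)\ne0$, and the limiting laws differ. □

One point where the proof in [4] fails is the passage from its (7.3) to its (7.4). The noise terms $d\,g_k^2h_k$ sum to order $dT$, with no extra factor $h_{\max}$.
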